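\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[thm]
\numberwithin{equation}{section}

\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pu}{\mathrm{pu}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\co}{\mathrm{co}}

\begin{document}

\title[The Possible Shapes of a Payoff Region]{Extreme Points and the Possible Shapes of a Noncooperative Payoff Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tu and Juang showed that the extreme points of the noncooperative payoff region of a finite game are pure payoffs, and hence finite in number. We strengthen this theorem and prove a converse. In every finite game, the points at which the line segments of the region span at most $k$ dimensions form a set of dimension at most $k$. Consequently the region is polyhedral wherever it is convex. Allowing additional players, we determine all payoff regions of dimension at most two. In particular, a compact planar set with nonempty, connected and dense interior is the payoff region of two of the players in some finite game if and only if it is semialgebraic and has finitely many extreme points. This equivalence fails in dimension three. In every dimension, however, a connected compact semialgebraic domain with corners is such a region if it satisfies the strict form of a necessary curvature condition.
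\end{abstract}

\maketitle

\section{Introduction}

This paper asks which sets can be the payoff region of a finite strategic game when the players randomize independently. Let $S_{\pu}$, $S_{\nc}$ and $S_{\co}$ be the sets of payoff vectors generated by pure, mixed and correlated play. The cooperative region $S_{\co}$ is a convex polytope, whereas the noncooperative region $S_{\nc}$ may have a curved boundary. Call a point of a set \emph{extreme} if it is interior to no line segment contained in the set. The main theorem of \citet{TJ} states that
\begin{equation}\label{eq:TJ}
\varnothing\neq\ext(S_{\co})\subseteq\ext(S_{\nc})\subseteq S_{\pu}.
\end{equation}
So $S_{\nc}$ has finitely many extreme points and is nowhere strictly convex along its boundary. It is natural to ask whether there are further restrictions, and which shapes actually occur.

In Section~\ref{sec:nec} we show that the last inclusion in~\eqref{eq:TJ} is the case $k=0$ of a statement about every finite game. The points at which the segments of $S_{\nc}$ span at most $k$ dimensions need at most $k+1$ strategies per player, and they form a set of dimension at most $k$ (Theorem~\ref{thm:order}). It follows that a convex part of the region must be polyhedral. This excludes, for instance, the side of a solid round cylinder, which contains no extreme point.

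Our main result is a converse, proved in Section~\ref{sec:suf}. Call a subset of $\R^d$ \emph{realizable} if it is the set of mixed-strategy payoffs of $d$ of the players in some finite game. We determine all realizable sets of dimension at most two (Theorem~\ref{thm:plane} and Corollary~\ref{cor:list}). Among compact semialgebraic planar sets with connected dense interior, the restriction found by Tu and Juang is the \emph{only} one. Thus algebraic boundary arcs of any degree and any number of holes occur, and they occur exactly. A realizable planar set with disconnected interior is rigid: it consists of a star-shaped set and a reflected, rescaled copy of it. In arbitrary dimension we treat domains with corners. Finiteness of the set of extreme points forces a weak curvature inequality, and we prove that the strict inequality on the curved faces, together with connectedness, is sufficient (Theorem~\ref{thm:corners}). The converse results use additional players, and no bound on their number is possible (Example~\ref{ex:players}).

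Earlier work on the shape of $S_{\nc}$ includes the theorem of \citet{Sorin} that it is simply connected in two-player games. In robust control, realizable planar sets appear as value sets of multiaffine functions, and \citet{TT} give conditions for such a set to be a convex polygon. The inverse problem has been solved for \emph{equilibrium} payoffs: by \citet{LSV} for two players, by \citet{Levy} and \citet{VV} with additional players, as here, and by \citet{Vig} for any number $n\geq3$ of players. Those constructions use incentives to remove unwanted profiles. That device is unavailable for feasible payoffs, since every profile counts. In real algebraic geometry, \citet{FU} represent unions of simple pieces as polynomial images of a ball, and \citet{CF} characterize the images of a ball under Nash maps. Such maps need not be payoff functions, and the answer for payoff functions is different (Example~\ref{ex:triangles}). We borrow from Fernando and Ueno the plan of covering a set by pieces and joining them through the interior.

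Section~\ref{sec:ex} contains examples that delimit the theorems. Section~\ref{sec:app} applies them to Pareto frontiers and to smooth parts of the boundary.

\section{Preliminaries and Basic Properties}

A finite game has players $1,\dots,n$, finite strategy sets $A_i$, and payoff functions $u_i\colon\prod_jA_j\to\R$, extended to $\prod_j\Delta(A_j)$ by taking expectations under independent randomization. A polynomial map is \emph{multiaffine} if it has degree at most one in each variable.

\begin{Def}
A set $S\subset\R^d$ is \emph{realizable} if it is the range of $u=(u_1,\dots,u_d)$ on $\prod_j\Delta(A_j)$ for some finite game with $n\geq d$ players.
\end{Def}

When $d=n$ this range is $S_{\nc}$. The next lemma shows that every realizable set is, up to a trivial factor, the whole noncooperative payoff region of a game.

\begin{lem}\label{lem:cube}
For $S\subset\R^d$ the following are equivalent.
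\begin{enumerate}
\item $S$ is realizable.
\item $S$ is the image of a cube $[0,1]^m$ under a multiaffine map.
\item For all large $n$, both $S\times\{0\}^{n-d}$ and $S\times[0,1]^{n-d}$ are noncooperative payoff regions of $n$-player finite games.
\end{enumerate}
\end{lem}

\begin{proof}
A simplex is the image of a cube under the multiaffine map
\[
t\mapsto\bigl(t_1,\ (1-t_1)t_2,\ \dots,\ (1-t_1)\cdots(1-t_l)\bigr).
\]
Using separate variables for each player, we get (2) from (1). Given (2), let players $1,\dots,m$ choose from $\{0,1\}$, and pay the first $d$ players the value of the map at the chosen vertex. Pay the others either zero, or the coordinates of a vertex of $[0,1]^{n-d}$ chosen by player $m+1$. This gives (3), which clearly implies (1).
\end{proof}

By (2), affine images of realizable sets are realizable. So is the \emph{cone} $\{\,p+\lambda(x-p)\mid x\in S,\ \lambda\in[0,1]\,\}$ over a realizable set $S$ from any point $p$.

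We use the following standard facts about semialgebraic sets; see \citet{BCR}. The word \emph{Nash} will always mean semialgebraic and real analytic.

\begin{itemize}
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic. In particular, realizable sets are semialgebraic, as well as compact and connected. A semialgebraic surjection has a semialgebraic section.
\item A semialgebraic set has a finite partition into connected Nash manifolds, compatible with finitely many given semialgebraic subsets, on each of which a given semialgebraic map is Nash. Its dimension is that of its Zariski closure, and its boundary in $\R^d$ has dimension less than $d$.
\item A closed semialgebraic set of dimension at most $m-2$ does not disconnect $(0,1)^m$. The common zeros of two coprime polynomials in $m$ variables form such a set.
\item (Puiseux) If $g$ is continuous and semialgebraic on $[0,c]$, then for some integer $q\geq1$ the function $g(s^q)$, $s\geq0$, extends to a Nash function near $0$.
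\item (Artin--Mazur; \citealp[Theorem~8.4.4]{BCR}) A Nash map $f$ can be written near $0$ as $f(y)=H(y,\xi(y))$. Here $H$ is polynomial, and $\xi(y)$ is a Nash solution of a polynomial system $P(y,\xi)=0$ whose Jacobian $\partial P/\partial\xi$ is square and invertible at $(0,\xi(0))$.
\end{itemize}

The study of realizable sets of dimension at most two reduces at once to the plane. A \emph{saddle} is the image of $\{\,(x,y,xy)\mid x,y\in[0,1]\,\}$ under an injective affine map.

\begin{lem}\label{lem:low}
A realizable set of dimension at most one is a point or a segment. A realizable set of dimension two lies in a plane or is a saddle.
\end{lem}

\begin{proof}
Let $S=u([0,1]^m)$ with $u$ multiaffine. Its Zariski closure $Z$ is irreducible, and $r=\dim S$ is the maximal rank of $Du$. At a point where $r$ partial derivatives are independent, freeze the other variables. The restricted map has an $r$-dimensional image, which is therefore Zariski dense in $Z$. If $r\leq1$, then $Z$ is a point or a line.

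If $r=2$, the restricted map is $(x,y)\mapsto a+xb+yc+xye$. So $Z$ is a plane or, in suitable affine coordinates, the surface $z=xy$. In the latter case $u=(X,Y,XY)$ with $X$ and $Y$ nonconstant. Since $XY$ is multiaffine, $X$ and $Y$ have no variable in common. Hence $(X,Y)$ ranges over a rectangle, and $S$ is a saddle.
\end{proof}

\section{Noncooperative Payoff Regions}\label{sec:nec}

This section establishes the restrictions that payoff regions must obey.

\subsection*{Extreme Points of Higher Order}

\begin{Def}
For $v\in S\subset\R^d$, let $L(v)$ be the linear span of all vectors $a$ such that the segment $[v-a,v+a]$ is contained in $S$. Put
\[
\ext_k(S)=\{\,v\in S\mid\dim L(v)\leq k\,\}.
\]
Thus $\ext_0(S)=\ext(S)$.
\end{Def}

Part (1) below is the usual Carath\'eodory reduction of supports; compare \citet{SOP}. The new geometric information is in parts (2) and (3).

\begin{thm}\label{thm:order}
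Let $S$ be the range of $(u_1,\dots,u_d)$ in a finite game, for instance $S=S_{\nc}$, and let $k\geq0$.
\begin{enumerate}
\item Every point of $\ext_k(S)$ is generated by a profile in which each player uses at most $k+1$ pure strategies.
\item If $M\subseteq S$ is a Nash manifold, then $T_vM\subseteq L(v)$ for all $v\in M$ outside a semialgebraic set of dimension less than $\dim M$.
\item The set $\ext_k(S)$ is semialgebraic of dimension at most $k$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Among the profiles $\sigma$ with $u(\sigma)=v$, choose one of least total support size. For each $i$, the points $u(a_i,\sigma_{-i})$ with $\sigma_i(a_i)>0$ are affinely independent, for otherwise Carath\'eodory's argument would reduce the support of $\sigma_i$. They span a simplex that lies in $S$ and has $v$ in its relative interior. So there are at most $\dim L(v)+1$ of them.

(2) Write $S=u([0,1]^m)$ with $u$ multiaffine, and choose a semialgebraic map $t\colon M\to[0,1]^m$ with $u(t(v))=v$. Partition $M$ into Nash manifolds on which $t$ is Nash and each coordinate $t_j$ is always $0$, always $1$, or always in $(0,1)$. On a piece of full dimension, differentiating $u(t(v))=v$ shows that $T_vM$ lies in the span of the vectors $\partial_ju(t(v))$ with $0<t_j(v)<1$. Each of them belongs to $L(v)$, because $u$ is affine in $t_j$.

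(3) The set is defined by a first-order formula, and by (2) it contains no Nash manifold of dimension greater than $k$.
\end{proof}

\begin{Rem}
For $k=0$, part (1) is the inclusion $\ext(S_{\nc})\subseteq S_{\pu}$. Both bounds are attained for every $k\leq d$ when a single player chooses among the vertices of a $d$-simplex.
\end{Rem}

We can now replace ``not strictly convex'' by ``polyhedral''.

\begin{cor}\label{cor:poly}
Let $S$ be realizable, and let $U$ be an open convex set such that $C=S\cap U$ is nonempty and convex. Then $C=P\cap U$ for some convex polyhedron $P$.
\end{cor}

\begin{proof}
A multiaffine map onto $S$ sends a nonempty open part of the cube into the affine hull of $C$, and hence sends the whole cube there. So we may assume that $C$ has interior points. Then $B=\partial C\cap U=\partial S\cap U$ is empty or a topological manifold of dimension $d-1$.

By Theorem~\ref{thm:order}, $\partial S$ is the union of a set of dimension at most $d-2$ and finitely many connected Nash hypersurfaces $M$ on which $T_vM\subseteq L(v)$. Let $v\in M\cap U$, and let $H$ be a supporting hyperplane of $C$ at $v$. There are $d-1$ independent segments in $C$ centered at $v$. They lie in $H$, and their convex hull is a neighborhood of $v$ in $H$. So $B$ agrees with $H$ near $v$, and $M\subseteq H$ by analyticity.

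Thus finitely many supporting hyperplanes of $C$ cover a dense subset of $B$, and hence all of $B$. Let $P\supseteq C$ be the intersection of the corresponding half-spaces. A segment from an interior point of $C$ to a point of $(P\cap U)\setminus C$ would meet $B$ in the interior of $P$, which is impossible.
\end{proof}

\subsection*{Planar Regions}

\begin{Def}
A nonempty set $T\subset\R^2$ is \emph{admissible} if it is compact and semialgebraic, its interior is connected and dense in $T$, and $\ext(T)$ is finite. A \emph{bow tie} is a set
\[
T\cup\bigl(p-\lambda(T-p)\bigr),
\]
where $\lambda>0$ and $T$ is admissible and star-shaped about $p$.
\end{Def}

\begin{lem}\label{lem:bow}
A realizable subset of $\R^2$ that is not contained in a line is admissible or a bow tie.
\end{lem}

\begin{proof}
Let $S=u([0,1]^m)$. By Lemma~\ref{lem:low}, $\dim S=2$. So $Du$ has rank two on a dense open subset of the cube, and $\inte S$ is dense in $S$. By Theorem~\ref{thm:order}, $S$ is admissible as soon as $\inte S$ is connected. We first show:

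\smallskip
\noindent$(*)$ \emph{If $\inte S$ is disconnected, then some fiber of $u$ meets $(0,1)^m$ in a set of dimension $m-1$.}
\smallskip

Outside a finite set $Z\subset\partial S$, the boundary $\partial S$ is locally a smooth curve with $\inte S$ on exactly one side. So each point of $S\setminus Z$ lies in the closure of exactly one of the finitely many components of $\inte S$. The image of $(0,1)^m\setminus u^{-1}(Z)$ meets all these components, so this set is disconnected. Hence $u^{-1}(Z)\cap(0,1)^m$ has dimension $m-1$, which proves $(*)$.

Suppose that $\inte S$ is disconnected, and translate $S$ so that the fiber in $(*)$ is $u^{-1}(0)$. Write $u=Fu'$, where $F=\gcd(u_1,u_2)$. Degrees in each variable add under multiplication, so $F$ and $u'$ are multiaffine and have no variable in common. The zero set of $u'$ has dimension at most $m-2$, so $F$ vanishes somewhere in $(0,1)^m$. Being a nonzero harmonic polynomial, $F$ takes both signs there. After rescaling, its range on the cube is $[-\lambda,1]$ with $\lambda>0$. Therefore
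\[
S=T\cup(-\lambda T),\qquad T=\{\,\tau u'(t)\mid(\tau,t)\in[0,1]^{m+1}\,\}.
\]
The set $T$ is realizable, star-shaped about $0$, and not contained in a line.

Consider the fiber of $(\tau,t)\mapsto\tau u'(t)$ over a point $b$, inside $(0,1)^{m+1}$. If $b=0$, it lies in $(0,1)\times\{u'=0\}$. If $b\neq0$, it projects injectively into the zero set of the nonzero polynomial $\det(u'(t),b)$. In both cases its dimension is at most $m-1$. By $(*)$ applied to $T$, the interior of $T$ is connected. So $T$ is admissible.
\end{proof}

\section{Realization of Payoff Regions}\label{sec:suf}

We turn to the converse. First we reduce it to a local problem, and then we construct games that reproduce a curved boundary locally.

\subsection*{Gluing}

\begin{Def}
A \emph{horn} in $\R^d$ is a set
\[
K=\{\,x_1b_1+\dots+x_db_d\mid0\leq x_1\leq\varepsilon,\ \ 0\leq x_i\leq x_1^k\text{ for }i\geq2\,\},
\]
where $b_1,\dots,b_d$ is a basis, $0<\varepsilon\leq1$, and $k\geq1$ is an integer. A \emph{patch} of $S$ is a star-shaped realizable set $R$ such that $R+K\subseteq S$ for some horn $K$.
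\end{Def}

In the next proof a large electorate votes on which patch is used. Away from unanimity, the law of large numbers keeps the payoff in $S$, as in Bernstein's proof of the Weierstrass theorem. Near unanimity, the error is absorbed by the horn.

\begin{lem}\label{lem:glue}
Let $S\subset\R^d$ be a nonempty compact set with connected interior. If every point of $S$ has a relative neighborhood covered by finitely many patches of $S$, then $S$ is realizable.
\end{lem}

\begin{proof}
By compactness, $S$ is a union of patches $R_1,\dots,R_m$. Let $R_j$ be star-shaped about $p_j$ and have horn $K_j$. By shrinking the horns we may use the same $k$ and $\varepsilon$ for all $j$. Let $b_j$ be the first basis vector of $K_j$, and let $b_j'$ be the sum of the others. Assume that $0\in\inte S$, and fix $\rho$ with $0<2\rho<\min(\varepsilon,1/2)$. Since $\inte S$ is connected and contains $p_j+\inte K_j$, there are continuous paths $\gamma_j\colon[0,1]\to S$ with $\gamma_j((0,1])\subset\inte S$ and
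\[
\gamma_j(\theta)=p_j+\theta b_j+\tfrac12\theta^kb_j'\quad(\theta\leq2\rho),\qquad\gamma_j(\theta)=0\quad(\theta\geq\tfrac12).
\]
Write $(D)_k=D(D-1)\cdots(D-k+1)$. For a large integer $N$ and $D=0,\dots,N$, put
\[
h_j(D)=\begin{cases}p_j+\dfrac DNb_j+\dfrac{(D)_k}{2N^k}b_j'&\text{if }D\leq2\rho N,\\[1ex]
\gamma_j(D/N)&\text{otherwise.}\end{cases}
\]
Then $h_j(D)=\gamma_j(D/N)+O(1/N)$ uniformly.

Take $m$ disjoint teams, where team $j$ plays a game whose payoff vector $u^j$ realizes $R_j$. Add $N$ voters, each of whom names one of $1,\dots,m$. Let $D_j$ be the number of voters who do \emph{not} name $j$. Pay the first $d$ players the vector
\begin{equation}\label{eq:pay}
\sum_{j=1}^m\Bigl(h_j(D_j)+\mathbf 1_{\{D_j=0\}}\,(u^j-p_j)\Bigr).
\end{equation}
If all voters name $j$, this equals $u^j$. So the payoff region contains $S$.

Now fix any mixed-strategy profile, and let $v$ be the expectation of~\eqref{eq:pay}. Put $v_j=\E u^j\in R_j$, $\alpha_j=\Pr(D_j=0)$ and $\theta_j=\E D_j/N$. Since $\sum_j(1-\theta_j)=1$, at most one $\theta_j$ is less than $1/2$. We show that $v\in S$ once $N$ exceeds a bound independent of the profile.

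\emph{Case 1: $\theta_j\geq\rho$ for all $j$.} The point $\sum_j\gamma_j(\theta_j)$ lies in the compact set $\bigcup_j\gamma_j([\rho,1])\subset\inte S$. We have $\alpha_j\leq(1-\rho)^N$, and the variance of $D_j/N$ is at most $1/(4N)$. Hence $v-\sum_j\gamma_j(\theta_j)\to0$ uniformly as $N\to\infty$, and $v\in S$ for large $N$.

\emph{Case 2: $\theta=\theta_j<\rho$ for some $j$.} Write $D=D_j$ and $\mu=\E(D)_k/N^k$. The moment $\E(D)_l$ is the sum, over ordered $l$-tuples of distinct voters, of the product of their probabilities of not naming $j$. Therefore
\[
0\leq\mu\leq\theta^k,\qquad\E(D)_{k+l}\leq\mu N^k(\rho N)^l.
\]
If $N\geq2(k+l)/\rho$, then $D>2\rho N$ implies $(D)_{k+l}\geq(3\rho N/2)^{k+l}$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr(D>2\rho N)\leq\rho^{-k}(2/3)^l\mu.
\end{equation}
When $D\leq2\rho N$, every other $D_i$ exceeds $N/2$, so only the $j$th term of~\eqref{eq:pay} survives. All quantities involved are bounded independently of $N$. Hence
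\[
v=\bigl(p_j+\alpha_j(v_j-p_j)\bigr)+\bigl(\theta b_j+\tfrac12\mu b_j'+e\bigr),\qquad|e|\leq C\Pr(D>2\rho N),
\]
with $C$ independent of $N$ and of the profile. The first bracket lies in $R_j$.

Fix $\eta\in(0,1/2)$ with $\frac12+\eta\leq(1-\eta)^k$. By~\eqref{eq:tail}, choosing first $l$ and then $N$ large, we can make every coordinate of $e$ in the basis of $K_j$ at most $\eta\mu$ in absolute value. The coordinates $x_i$ of the second bracket then satisfy
\[
(1-\eta)\theta\leq x_1\leq2\theta\leq\varepsilon,\qquad0\leq x_i\leq(\tfrac12+\eta)\theta^k\leq x_1^k\quad(i\geq2).
\]
Thus $v\in R_j+K_j\subseteq S$.
\end{proof}

\subsection*{Curved Boundaries}

An algebraic boundary usually has no polynomial parametrization. We obtain it instead as the envelope of a polynomial family. The penalty term below is of the kind used in exact augmented Lagrangians \citep{DG}. We write $A\asymp B$ if $cB\leq A\leq CB$ for positive constants $c$ and $C$.

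\begin{lem}\label{lem:env}
Let $f_1,\dots,f_l$ be Nash functions near $0\in\R^d$. There are polynomials $F_i(y,w)$, with $w\in\R^k$ for some $k\geq1$, and an analytic map $w^*(y)=O(|y|^2)$ such that, near the origin,
\[
F_i(y,w)-f_i(y)\asymp|w-w^*(y)|^2\qquad(i=1,\dots,l).
\]
In particular, $F_i(y,w)-f_i(y)=O(|y|^4+|w|^2)$.
\end{lem}

\begin{proof}
Write $f_i(y)=H_i(y,\xi(y))$ with $P(y,\xi(y))=0$, as in the Artin--Mazur theorem. Introduce multiplier vectors $\lambda_i$, and put
\[
w=(\xi,\lambda_1,\dots,\lambda_l),\quad\mathcal L_i=H_i+\lambda_i\cdot P,\quad Q=(P,\nabla_\xi\mathcal L_1,\dots,\nabla_\xi\mathcal L_l).
\]
As $\partial P/\partial\xi$ is invertible, the system $Q=0$ has an analytic solution $w^*(y)$ whose first block is $\xi(y)$. The matrix $\partial Q/\partial w$ is block triangular with invertible diagonal blocks. So $|Q|\asymp|w-w^*(y)|$ near $(0,w^*(0))$. At $w=w^*(y)$ we have $\mathcal L_i=f_i$ and $\nabla_w\mathcal L_i=0$, whence $\mathcal L_i-f_i=O(|w-w^*(y)|^2)$. Take $F_i=\mathcal L_i+C|Q|^2$ with $C$ large. Finally, substituting $w+w^*(0)+Dw^*(0)y$ for $w$ makes $w^*(y)=O(|y|^2)$.
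\end{proof}

To turn a polynomial into a payoff function we use its classical polar form \citep{Ram}. For $t\in\R^N$, let $E_a(t)$ be the average of all products of $a$ distinct coordinates of $t$, with $E_0=1$ and $E_a=0$ for $a>N$. Let $\Phi(z_1,\dots,z_m)$ be a polynomial of degree at most $N$, where $N\geq2$. Replacing each power $z_j^a$ by $E_a(t_j)$, with $t_j\in\R^N$, gives a multiaffine polynomial $\widetilde\Phi(t_1,\dots,t_m)$. In other words, each variable is handed to a group of $N$ players. Given $t=(t_1,\dots,t_m)$, we always write
\[
z_j=E_1(t_j),\qquad V_j=\frac1{N(N-1)}\sum_{i=1}^N(t_{ji}-z_j)^2,\qquad V=\sum_{j=1}^mV_j.
\]

\begin{lem}\label{lem:polar}
With a constant depending only on $m$ and $N$,
\[
\widetilde\Phi(t)=\Phi(z)-\frac12\sum_{j=1}^mV_j\,\partial_j^2\Phi(z)+O\Bigl(\sum_{|\alpha|\geq3}|\partial^\alpha\Phi(z)|\,V^{|\alpha|/2}\Bigr).
\]
\end{lem}

\begin{proof}
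Let $t_j'=t_j-(z_j,\dots,z_j)$. Expanding products gives $E_a(t_j)=\sum_l\binom alz_j^{a-l}E_l(t_j')$, and so
\[
\widetilde\Phi(t)=\sum_\alpha\frac{\partial^\alpha\Phi(z)}{\alpha!}\prod_jE_{\alpha_j}(t_j').
\]
Now $E_1(t_j')=0$, $E_2(t_j')=-V_j$, and $E_l(t_j')=O(V_j^{l/2})$.
\end{proof}

So disagreement within group $j$ moves the payoff in the direction $-\partial_j^2\Phi$. We shall arrange that this direction points into the target set. At the tip of a cusp we also need an estimate for relatively large disagreements.

\begin{lem}\label{lem:mac}
Let $t\geq0$, $s=z_1+\dots+z_m>0$ and $\nu=V/s^2$. Let $M_a$ be the polar form of $(z_1+\dots+z_m)^a$, evaluated at $t$. Then $0\leq\nu\leq1$, and for $1\leq q<r\leq N$,
\[
0\leq M_q\leq s^q,\qquad0\leq M_r\leq(1-\nu)^{1/q}M_q^{r/q}.
\]
\end{lem}

\begin{proof}
We have $M_0=1$, $M_1=s$ and $M_2=s^2(1-\nu)\geq0$. By Newton's inequalities, each sequence $(E_a(t_j))_{a\geq0}$ is nonnegative and log-concave without internal zeros. By a theorem of \citet{Walkup}, these properties are preserved by the binomial convolution $(x*y)_a=\sum_l\binom alx_ly_{a-l}$. The multinomial theorem shows that $(M_a)$ is the binomial convolution of these $m$ sequences. So the ratios $\rho_a=M_a/M_{a-1}$ are nonincreasing as long as they are defined, and $M_q\leq s^q$. If $M_r>0$, then
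\[
(1-\nu)M_q=\frac{\rho_2}{\rho_1}\,\rho_1\cdots\rho_q\geq\rho_{q+1}^q,
\]
and hence $M_r\leq M_q\rho_{q+1}^{r-q}\leq(1-\nu)^{(r-q)/q}M_q^{r/q}$.
\end{proof}

\begin{lem}\label{lem:cusp}
Let $g$ be continuous and semialgebraic on $[0,c]$, with $g(x)>0$ for $x>0$ and $g(x)=o(x)$ as $x\to0$. Put
\[
\Gamma_c=\{\,(x,y)\mid0\leq x\leq c,\ 0\leq y\leq g(x)\,\}.
\]
Then there are $c'>0$ and a realizable set $R_0$ with $\Gamma_{c'}\subseteq R_0\subseteq\Gamma_c$.
\end{lem}

\begin{proof}
After rescaling $y$, Puiseux's theorem gives integers $r>q\geq1$ such that $G(s)=g(s^q)=s^r(1+O(s))$ is Nash near $0$. Put $f(s)=G(s)/s^{r-2}$. Lemma~\ref{lem:env}, applied to $-f$, yields a polynomial $F(s,w)$ with $F\leq f$ near the origin and with equality at $w=w^*(s)=O(s^2)$. Moreover, $F$ has no terms of degree less than two, and $F(s,0)=s^2+O(s^3)$.

Let $\beta_1,\dots,\beta_m$ be the unit coordinate vectors of the $w$-space and their negatives. For $0<\delta\leq1$, put
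\[
s=\sum_jz_j,\qquad\Psi(z)=s^{r-2}F\Bigl(s,\ \delta\sum_jz_j\beta_j\Bigr).
\]
Then $\Psi(z)\leq G(s)$ for small $z\geq0$, and
\begin{equation}\label{eq:Psi}
\Psi=s^r+\delta\Psi_1+\Psi_2.
\end{equation}
Here $\Psi_1$ is homogeneous of degree $r$, all terms of $\Psi_2$ have degree greater than $r$, and the coefficients of both are bounded uniformly in $\delta$. Fix $N\geq r-2+\deg F$, and define the multiaffine functions $X=M_q$ and $Y=\widetilde\Psi$. Both vanish at $t=0$. We claim that for some $\delta$,
\begin{equation}\label{eq:goal}
0\leq Y\leq g(X)\quad\text{for all small }t\geq0.
\end{equation}
Let $s>0$ and $\nu=V/s^2$. The constants below do not depend on $t$ or $\delta$.

First let $\nu$ be small. By~\eqref{eq:Psi}, we have $\partial_j^2\Psi=s^{r-2}(r(r-1)+O(\delta+s))$ and $\partial^\alpha\Psi=O(s^{r-|\alpha|})$. Lemma~\ref{lem:polar} gives
\begin{align*}
Y&\leq G(s)-s^r\nu\Bigl(\frac{r(r-1)}2+O(\delta+s+\nu^{1/2})\Bigr),\\
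X^{1/q}&=s\Bigl(1-\frac{q-1}2\,\nu+O(\nu^{3/2})\Bigr).
\end{align*}
Now $g(X)=G(X^{1/q})$ and $X^{1/q}\leq s$, while $G'\leq rs^{r-1}(1+O(s))$ on $[0,s]$. By the mean value theorem,
\[
g(X)-Y\geq s^r\nu\Bigl(\frac{r(r-q)}2+O(\delta+s+\nu^{1/2})\Bigr).
\]
As $r>q$, there is $\nu_0\in(0,1)$ such that $Y\leq g(X)$ whenever $\nu,\delta,s\leq\nu_0$.

Next let $\nu$ be arbitrary. Every product of $r$ distinct coordinates of $t$ occurs in $M_r$ with a positive coefficient, and every coordinate is at most $Ns$. So each monomial of $\widetilde\Psi_1$ is $O(M_r)$, and each monomial of $\widetilde\Psi_2$ is $O(sM_r)$. Hence
\[
Y=M_r\bigl(1+O(\delta+s)\bigr),\qquad g(X)=M_q^{r/q}\bigl(1+O(s)\bigr).
\]
For small $\delta$ and $s$ this shows that $Y\geq0$. By Lemma~\ref{lem:mac}, it also shows that $Y\leq g(X)$ whenever $\nu\geq\nu_0$. This proves~\eqref{eq:goal}.

Fix such a $\delta$, and a cube $[0,\varepsilon]^{mN}$ on which \eqref{eq:goal} holds and $X\leq c$. Let $R_0$ be the set of all $(X(t),\tau Y(t))$ with $t$ in this cube and $\tau\in[0,1]$. It is realizable and contained in $\Gamma_c$. Since $w^*(s)=O(s^2)$, for each small $s>0$ there is a probability vector $\lambda$ with $w^*(s)=\delta s\sum_j\lambda_j\beta_j$. The choice $t_{ji}=s\lambda_j$ gives $V=0$ and $(X,Y)=(s^q,g(s^q))$. So $R_0\supseteq\Gamma_{c'}$ for some $c'>0$.
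\end{proof}

\subsection*{The Converse in the Plane}

\begin{thm}\label{thm:plane}
A subset of $\R^2$ that is not contained in a line is realizable if and only if it is admissible or a bow tie. In particular, a compact planar set with nonempty, connected and dense interior is realizable if and only if it is semialgebraic and has finitely many extreme points.
\end{thm}

\begin{proof}
Necessity follows from Lemma~\ref{lem:bow} and Theorem~\ref{thm:order}. If $T$ is star-shaped about $p$ and is the image of a cube under a multiaffine map $u$, then the corresponding bow tie is the image of $(\tau,t)\mapsto p+\tau(u(t)-p)$ with $\tau\in[-\lambda,1]$. So it suffices to realize an admissible set $S$. We verify the hypothesis of Lemma~\ref{lem:glue} at a point of $S$, which we take to be the origin.

Near the origin, $\partial S$ consists of finitely many half-branches of algebraic curves, possibly none \citep[Section~9.5]{BCR}. Each has a tangent ray. In coordinates in which this ray is the positive $x$-axis, the half-branch is the graph of a semialgebraic function $g$ with $g(0)=g'(0)=0$, and $g''$ has constant sign for small $x>0$. So either the half-branch is straight, or we may assume after a reflection that $g''>0$. In the second case we call it \emph{curved}.

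The half-branches, their tangent rays and four fixed coordinate half-axes divide a small disc into open sectors. Each sector lies in $\inte S$ or misses $S$; call those of the first kind \emph{inner}. Since $\inte S$ is dense in $S$, the closures of the inner sectors cover a relative neighborhood of the origin, and each half-branch has an inner sector on exactly one side.

For a curved half-branch, this must be the side $y<g(x)$. Otherwise $S$ would agree near each of its points with the epigraph of a strictly convex function, and $S$ would have infinitely many extreme points. The other side of this inner sector is the tangent ray. For if not, it would be a half-branch $y=\bar g(x)$ with $0<\bar g<g$. That half-branch would be curved with $\bar g''>0$ and would have an inner sector above it, which we have just excluded.

So, near the origin and in suitable linear coordinates, the closure of each inner sector is either a quadrant or a cusp $\Gamma_c$ with $g$ convex and increasing. In the first case a small square $[0,c]^2$ is a patch. In the second case, choose $c$ with $\Gamma_{2c}\subseteq S$. Let $R$ be the cone from $(c,0)$ over the set $R_0$ of Lemma~\ref{lem:cusp}. As $g$ is increasing, $\Gamma_{c'}\subseteq R\subseteq\Gamma_c$. By Puiseux's theorem, $\Gamma_c$ contains a horn $K$. Convexity and $g(0)=0$ give $g(x)+g(x')\leq g(x+x')$, so
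\[
R+K\subseteq\Gamma_c+\Gamma_c\subseteq\Gamma_{2c}\subseteq S.
\]
Thus $R$ is a patch. These finitely many patches cover a relative neighborhood of the origin, and Lemma~\ref{lem:glue} completes the proof.
\end{proof}

Together with Lemma~\ref{lem:low}, this gives the complete list.

\begin{cor}\label{cor:list}
The realizable subsets of $\R^d$ of dimension at most two are exactly the points, the closed segments, the saddles, and the admissible sets and bow ties lying in a plane.
\end{cor}

\subsection*{The Converse in Higher Dimensions}

\begin{Def}
A \emph{corner chart} of $S\subset\R^d$ at $v\in S$ consists of Nash functions $g_1,\dots,g_r$, where $0\leq r\leq d$, that vanish at $v$, have independent gradients there, and satisfy $S=\{g_1\geq0,\dots,g_r\geq0\}$ near $v$. The chart is \emph{weakly concave} if for every $I\subseteq\{1,\dots,r\}$ with $|I|<d$ there is a vector $a\neq0$ such that
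\begin{equation}\label{eq:conc}
Dg_i(v)a=0\quad\text{and}\quad D^2g_i(v)(a,a)\geq0\qquad(i\in I).
\end{equation}
It is \emph{strongly concave} if each such $a$ can be chosen so that the inequality is strict for every $i\in I$ for which $g_i$ is not affine.
\end{Def}

At a smooth boundary point, strong concavity asks for just one principal curvature of the right sign. The others are unrestricted.

\begin{lem}\label{lem:corner}
If $S$ has a strongly concave corner chart at $v$, then some patch of $S$ contains a relative neighborhood of $v$.
\end{lem}

\begin{proof}
Choose affine coordinates with $v=0$ and $g_i(x)=x_i+O(|x|^2)$, and put $g_i(x)=x_i$ for $i>r$. Let $J$ be the set of $i$ for which $g_i$ is not affine, and let $\Lambda=\{\,y\in\R^d\mid y_1,\dots,y_r\geq0\,\}$. We first construct realizable sets $R_0\subseteq S$ of arbitrarily small diameter that contain a relative neighborhood of $0$. If $J=\varnothing$, small boxes will do, so suppose that $J\neq\varnothing$.

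We can arrange that the convex cone $\Lambda$ is generated by finitely many vectors $a_j$ with
\begin{equation}\label{eq:gen}
D^2g_i(0)(a_j,a_j)>0\qquad\text{for all }i\in J\text{ and all }j.
\end{equation}
If $r<d$, let $a$ be the vector given by $I=\{1,\dots,r\}$. Take $-a$ and the vectors $a+\eta b$, where $b$ runs through finitely many generators of $\Lambda$ and $\eta>0$ is small. If $r=d$, take the unit vectors $e_j$. The sets $I$ of size $d-1$ give~\eqref{eq:gen} for $j\neq i$. Replacing each $g_i$, $i\in J$, by $g_i+Cg_i^2$ with $C$ large gives it for $j=i$ as well, and does not change the set described near $0$.

Let $\psi$ be the local inverse of $(g_1,\dots,g_d)$. It is a Nash map, and $S=\psi(\Lambda)$ near $0$. We have $D^2\psi_i(0)=-D^2g_i(0)$, and $\psi_i(y)=y_i$ for $i\notin J$. Apply Lemma~\ref{lem:env} to $(\psi_i)_{i\in J}$, and put $F_i(y,w)=y_i$ for $i\notin J$. With $\beta_l$ running through the unit coordinate vectors of the $w$-space and their negatives, define
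\[
(y,w)=\sum_{j,l}z_{jl}\,(a_j,\delta\beta_l),\qquad\Phi(z)=F(y,w).
\]
Since $F_i(y,0)-\psi_i(y)=O(|y|^4)$, by~\eqref{eq:gen} we can fix $\delta>0$ so small that $\partial^2\Phi_i/\partial z_{jl}^2<0$ at the origin for all $i\in J$ and all $j,l$. Let $R_0$ be the image under $\widetilde\Phi$ of the cube in which all coordinates lie in $[0,\varepsilon]$.

For $t$ in this cube we have $y\in\Lambda$. Write $\widetilde\Phi(t)=\psi(y)+\zeta$. Then $\zeta_i=0$ for $i\notin J$. If $\varepsilon$ is small, Lemmas~\ref{lem:env} and~\ref{lem:polar} give
\[
\zeta_i\asymp|w-w^*(y)|^2+V\qquad(i\in J).
\]
In particular $\zeta_i\asymp|\zeta|$, and so $g_i(\widetilde\Phi(t))=y_i+\zeta_i+O(\varepsilon|\zeta|)\geq0$ for $i\in J$. For $i\notin J$ we have $g_i(\widetilde\Phi(t))=y_i$. Hence $R_0\subseteq S$.

Conversely, a small $y\in\Lambda$ can be written as $\sum_jc_ja_j$ with $c_j\geq0$ and $c=\sum_jc_j\asymp|y|$. As $w^*(y)=O(|y|^2)$, there is a probability vector $\lambda$ with $w^*(y)=\delta c\sum_l\lambda_l\beta_l$. Setting all coordinates in group $(j,l)$ equal to $c_j\lambda_l$ gives $\widetilde\Phi(t)=F(y,w^*(y))=\psi(y)$. So $R_0$ contains a relative neighborhood of $0$.

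It remains to enlarge $R_0$ to a patch. Consider the convex cone
\[
\mathcal C=\{\,\xi\in\R^d\mid0\leq\xi_i\leq2\xi_j\text{ for all }i,j\,\}.
\]
Near $0$, each $g_i$ is nondecreasing in the directions of $\mathcal C$. So $x+\xi\in S$ for all small $x\in S$ and $\xi\in\mathcal C$. Fix a small $p\in\inte\mathcal C$ and a small horn $K\subset\mathcal C$. Then choose $R_0$ so small that $p-R_0\subset\mathcal C$. The cone $R$ over $R_0$ from $p$ satisfies $R+K\subseteq S$.
\end{proof}

\begin{thm}\label{thm:corners}
Let $S\subset\R^d$ be nonempty and compact.
\begin{enumerate}
\item If $\ext(S)$ is finite, in particular if $S$ is realizable, then every corner chart of $S$ is weakly concave.
\item If $S$ has connected interior and a strongly concave corner chart at each of its points, then $S$ is realizable. More generally, this holds if $S$ has connected interior and is a finite union of compact sets that have such charts at all their points.
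\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $|I|<d$. The points near $v$ with $g_i=0$ for $i\in I$ and $g_i>0$ for $i\notin I$ form a manifold of positive dimension that accumulates at $v$. All but finitely many of them are centers of segments in $S$. At such a point, the unit direction of the segment satisfies~\eqref{eq:conc}. Pass to a limit of these directions.

(2) A patch of a subset of $S$ is a patch of $S$. So Lemmas~\ref{lem:corner} and~\ref{lem:glue} apply.
\end{proof}

\section{Examples of Payoff Regions}\label{sec:ex}

\begin{example}\label{ex:players}
Remove from a square the interiors of finitely many disjoint semialgebraic convex bodies lying in its interior. The remaining set has four extreme points, so it is realizable. By Theorem~\ref{thm:corners}, so is every finite union of $d$-simplices in $\R^d$ whose interior is connected.

The number of players cannot be bounded, even for polygons. In an $n$-player game, any two payoff vectors are joined within the region by at most $n$ segments, since the players can change their strategies one at a time. A thin zigzag polygon with many turns therefore requires many players.
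\end{example}

\begin{example}\label{ex:triangles}
Let $S$ consist of two triangles in the plane that meet only in a common vertex. Its interior has two components. By Theorem~\ref{thm:plane}, $S$ is realizable exactly when one triangle is the image of the other under a homothety of negative ratio centered at that vertex. Similarly, the set
\[
[0,1]^2\cup\bigl([-1,0]\times[-2,0]\bigr)
\]
is not realizable. Yet it has finitely many extreme points, and it is a polynomial image of a ball by \citet[Theorem~1.3]{FU}, being a union of convex polygons that is connected by analytic paths.
\end{example}

The next example shows that Theorem~\ref{thm:order} is strictly stronger than the finiteness of $\ext(S)$, and that weak concavity does not suffice in Theorem~\ref{thm:corners}.

\begin{example}\label{ex:hex}
Let $H$ be the hexagon $\{|x_2|\leq1,\ |x_1|+|x_2|\leq2\}$, and let
\[
S=\{\,x\in\R^3\mid(x_1,x_2)\in H,\ -2\leq x_3\leq x_1^4-x_2^2\,\}.
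\]
This set has a connected dense interior and a corner chart at every point. Each point of $H$ other than a vertex is the center of a segment in $H$ on which $x_1^4-x_2^2$ is convex. On a slanted side we use the side itself, where $|x_1|\geq1$; elsewhere we use the $x_1$-direction. So the extreme points of $S$ are among its twelve corners, and all its charts are weakly concave.

Now consider the curve $M=\{\,(0,s,-s^2)\mid|s|<1\,\}$. If a segment in $S$ with direction $a$ is centered at a point of $M$, then $a_3=-2sa_2$ and $\tau^4a_1^4-\tau^2a_2^2\geq0$ for all small $\tau$. Hence $a_2=a_3=0$. So $L(v)$ is the $x_1$-axis, which never contains $T_vM$. By Theorem~\ref{thm:order}, $S$ is not realizable.

On the other hand, strong concavity is not necessary. The planar set $\{|x_1|\leq1,\ -1\leq x_2\leq x_1^4\}$ lacks it at the origin, but is realizable by Theorem~\ref{thm:plane}.
\end{example}

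\section{Applications}\label{sec:app}

\subsection*{On the Pareto Frontiers}

The Pareto frontier of $S\subset\R^2$ is the set of $v\in S$ such that no other $w\in S$ satisfies $w\geq v$ coordinatewise. \citet[Theorem~5.2]{TJ} use~\eqref{eq:TJ} to restrict its tangents. We can describe exactly which continuous trade-offs between two players of a finite game are possible.

\begin{thm}
Let $a<b$, and let $h\colon[a,b]\to\R$ be continuous and strictly decreasing. The graph of $h$ is the Pareto frontier of a realizable subset of $\R^2$ if and only if $h$ is semialgebraic and is convex on each interval of some finite partition of $[a,b]$.
\end{thm}

\begin{proof}
Let the graph be the frontier of a realizable set $S$. Then $h$ is semialgebraic, so $h''$ exists and has constant sign on each open interval of a finite partition. Every point of the compact set $S$ lies weakly below a point of the frontier. Hence $y\leq h(x)$ for all $(x,y)\in S$ with $x\in[a,b]$. An interval on which $h''<0$ would therefore give infinitely many extreme points, which is impossible.

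Conversely, the set $\{a\leq x\leq b,\ h(b)-1\leq y\leq h(x)\}$ has the graph as its frontier. Inside an interval of convexity, each point of the graph is the center of a short supporting segment lying in this set. So the set is admissible, and Theorem~\ref{thm:plane} applies.
\end{proof}

\subsection*{On the Smooth Parts of the Boundary}

For the question of which hypersurfaces can bound a payoff region somewhere, the necessary and the sufficient conditions meet in every dimension.

\begin{thm}
Let $d\geq2$, and let $h$ be real analytic on a nonempty connected open subset of $\R^{d-1}$. The following are equivalent.
\begin{enumerate}
\item Some realizable set agrees with $\{x_d\leq h(x_1,\dots,x_{d-1})\}$ near some point of the graph of $h$.
\item A nonzero polynomial vanishes on the graph of $h$, and either $h$ is affine or its Hessian has a positive eigenvalue at some point.
\end{enumerate}
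\end{thm}

\begin{proof}
Assume (1). An open piece of the graph lies in the boundary of a semialgebraic set. So a nonzero polynomial vanishes on that piece, and by analyticity on the whole graph. If the Hessian has no positive eigenvalue anywhere, then the realizable set is convex near the given point. By Corollary~\ref{cor:poly}, $h$ is affine on an open set, and hence everywhere.

Assume (2). Then $h$ is locally a Nash function. At a suitable point of the graph, $h-x_d$ is a strongly concave corner chart of $\{x_d\leq h\}$. The patch given by Lemma~\ref{lem:corner} satisfies (1).
\end{proof}

\section{Conclusion}

The theorem of Tu and Juang is the first of a sequence of restrictions on a noncooperative payoff region, one for each dimension. In the plane it is essentially the only restriction: once additional players are allowed, every nonempty compact semialgebraic set with connected dense interior and finitely many extreme points occurs, and bow ties are the only other two-dimensional planar regions.

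Two questions are not settled here. In dimension three and above, we have not characterized the regions with singular boundary points, or those that are weakly but not strongly concave; Example~\ref{ex:hex} shows that further restrictions appear there. We have also not determined the least number of players needed to realize a given set.

\end{document}
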